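# A SHORT CONVERGENCE PROOF FOR McCORMICK'S METHOD FOR FACTORABLE PROGRAMS, WITH A CORRECTED SPLITTING RULE

Claude

*Autonomous unpublished manuscript*

McCormick's theorem that every accumulation point of his branch-and-bound method is a global minimizer is false as printed. After two changes in the treatment of product terms, a short proof gives the conclusion, under the original continuity assumption, along every nested sequence of regions. It gives the conclusion for the whole sequence if each cut is applied to all regions. Examples show that none of these qualifications can simply be omitted.

## 1. Introduction

McCormick [5] combined his convex underestimating programs with a rule that splits a region according to the term worst approximated at the current solution. His main result, Theorem 2 of [5], asserts that all accumulation points of these solutions are global minimizers. The proof takes the regions to be nested, passes to limiting envelopes, and classifies the constraints by how often they are violated. It uses four lemmas and leaves the product cases to analogy. The usual modern argument combines general branch-and-bound theory [3] with convergence of the relaxations on shrinking regions [7]. That argument needs regions that shrink to points, which McCormick's rule does not ensure. For separable programs see [2, 4, 8]. I know of no other proof for the factorable rule.

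The printed statement cannot be proved, because the rule can fail on product terms in two ways, and the passage to nested regions loses generality. This paper corrects the statement and proves it from one inequality at the endpoints of an interval, without limiting regions or limiting envelopes. The class of problems, the underestimating programs and the continuity assumption are those of [5]. For problems without product terms the splitting rule is also unchanged.

Several ideas are borrowed. The use of the exactness of an envelope at the endpoints goes back to Falk and Soland [2], and the induction over the factors is McCormick's. The observation that cuts in nested boxes must approach the endpoints underlies Tuy's treatment of adaptive rectangular subdivision [10], which is the closest earlier argument. What is added here is a bound on the error of the current solution in terms of the depth of the current cut, valid for all regions at once.

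Sections 2 and 3 recall the method and its underestimating programs. Section 4 gives the splitting rule, two counterexamples and the correction. The convergence proof is in Section 5, and Section 6 is a summary.

## 2. Outline of the branch-and-bound method

The factorable program is

$$
\text{(A)}\qquad \text{minimize } X^N(x)\quad\text{subject to } a_i\le X^i(x)\le b_i,\quad i=1,\dots,N-1,
$$

with finite bounds. Here $X^i(x)=x_i$ for $i\le n<N$. For $i>n$, $X^i$ is a finite sum of *simple terms* $T(X^p)$ and *product terms* $U(X^q)V(X^p)$, where $p,q<i$ and $T,U,V$ are continuous functions of one variable. The problem is assumed feasible, with optimal value $v^*$.

A region is described by a box $Z=\prod_{i<N}[a_i,b_i]$. The original box is $Z^1$, and from now on $a_i,b_i$ refer to the box under discussion. Each box has an underestimating program $\mathrm P(Z)$, whose value is $+\infty$ if it is infeasible. The method keeps a list of boxes, initially $Z^1$ alone.

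*Iteration $k$*

*Step 1.* Select a listed box $Z^k$ for which the value $v^k$ of $\mathrm P(Z^k)$ is least. Let $y^k$ be any solution of $\mathrm P(Z^k)$.

*Step 2.* Apply the splitting rule. It either stops or names an index $p$ and a cut point $m_k\in[a_p,b_p]$. In the latter case replace $Z^k$ by the two boxes whose $p$-th intervals are $[a_p,m_k]$ and $[m_k,b_p]$.

The *depth* of the cut is

$$
d_k=\min\{m_k-a_p,\ b_p-m_k\}.
$$

In the variant with *shared cuts*, Step 2 also divides every other listed box that has $m_k$ in the interior of its $p$-th interval. Refining one common partition is familiar from piecewise relaxation methods such as [6]. As in Theorem 2 of [5], no termination tolerance is used.

## 3. The underestimating programs

Fix $Z$ and $x$. Estimates $c^i=c^i(x)$ and $C^i=C^i(x)$ of $X^i$ are defined recursively, starting with $c^i=C^i=x_i$ for $i\le n$. Suppose that

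$$
J_p=[c^p,C^p]\cap[a_p,b_p]
$$

is nonempty for all $p<i$.

For a function $F$ with argument $X^p$, let $e_F$ and $E_F$ be its convex and concave envelopes on $[a_p,b_p]$, and let $[A_F,B_F]$ be its range there. Put

$$
\underline F=\min_{J_p}e_F,\qquad \overline F=\max_{J_p}E_F .
$$

Both numbers lie in $[A_F,B_F]$. Each is attained at an *evaluation point* $h=\operatorname{mid}\{c^p,C^p,z\}\in J_p$, where mid is the middle value and $z$ minimizes or maximizes $F$ on $[a_p,b_p]$, respectively. The lower and upper estimates of a simple term are $\underline T$ and $\overline T$.

For a product term put $Q=[\underline U,\overline U]\times[\underline V,\overline V]$ and

$$
\ell_{\alpha,\beta}(u,v)=\beta u+\alpha v-\alpha\beta=uv-(u-\alpha)(v-\beta). \tag{1}
$$

Its lower and upper estimates are

$$
\max\Big\{\min_Q\ell_{A_U,A_V},\ \min_Q\ell_{B_U,B_V}\Big\},\qquad
\min\Big\{\max_Q\ell_{A_U,B_V},\ \max_Q\ell_{B_U,A_V}\Big\}.
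$$

Let $c^i$ and $C^i$ be the sums of the lower and of the upper estimates of the terms of $X^i$. These are the formulas of [5], written as extrema in the manner of [9] to avoid sign cases. The underestimating program is

$$
\mathrm P(Z)\qquad \text{minimize } c^N(x)\quad\text{subject to } c^i(x)\le b_i,\ \ C^i(x)\ge a_i,\quad i<N.
$$

*Comments*

Two known properties of the construction [5, 7] are needed. They are checked here for completeness.

*Validity.* Choose any $t_p\in J_p$ for $p<i$. Then $\underline F\le F(t_p)\le\overline F$. By the sign of $(u-\alpha)(v-\beta)$ in (1), each product term evaluated at these points also lies between its estimates. Hence $c^i\le C^i$, and the constraints of $\mathrm P(Z)$ make $J_i$ nonempty, so the recursion can continue. If $x$ satisfies the constraints of (A) with the bounds $Z$, one may inductively take $t_p=X^p(x)$. Such an $x$ is therefore feasible to $\mathrm P(Z)$, with $c^N(x)\le X^N(x)$.

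*Monotonicity.* Let $x$ be feasible to $\mathrm P(Z)$ and enlarge $Z$ within $Z^1$. Suppose that each $J_p$ with $p<i$ grows or stays the same. The envelopes move outward, so the same is true of $[\underline F,\overline F]$, $[A_F,B_F]$ and $Q$. On the old $Q$, each correction $(u-\alpha)(v-\beta)$ keeps its sign and does not decrease in size. Thus $[c^i,C^i]$ and $J_i$ can only grow. By induction, $x$ stays feasible and $c^N(x)$ does not increase.

Let $D$ be the feasible set of $\mathrm P(Z^1)$. The listed boxes cover $Z^1$, so the two properties give

$$
y^k\in D,\qquad v^1\le v^2\le\cdots\le v^*. \tag{2}
$$

The envelopes are continuous, so $D$ is compact and every feasible $\mathrm P(Z)$ has a solution.

A point of $D$ may violate the constraints of (A). As in [5], continuity is therefore assumed on the larger ranges: each function with argument $X^p$ is continuous on a compact interval $I_p$ containing $X^p(D)$ and the original $[a_p,b_p]$. In particular, every $X^i$ is continuous on $D$.

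## 4. The splitting rule

All quantities are now evaluated at $y^k$ for the box $Z^k$. The *lower difference* of a term is its value minus its lower estimate. The *upper difference* is its upper estimate minus its value. An argument $X^p$ is *in range* if it lies in $[a_p,b_p]$.

The rule of [5] is as follows.

1. Examine the lower differences of the terms of $X^N$ and of every $X^i>b_i$, and the upper differences of the terms of every $X^i<a_i$. Pass over any term with an argument out of range.
2. Let $g=g_k$ be the maximum of zero and the examined differences. If $g=0$, stop. Otherwise take a term whose difference is $g$.
3. For a simple term $T(X^p)$, cut $[a_p,b_p]$ at $(X^p+h)/2$, where $h$ is the evaluation point of the estimate concerned. For a product term, choose one argument by comparing the two values of $X-h$ (inequality (22) of [5]), and cut its interval in the same way.

How that argument is chosen plays no part in what follows.

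**Example 1.** Minimize $x_1+x_2+x_1^2\cdot x_2^2$ on $[-1,2]^2$, with $U(z)=V(z)=z^2$. The underestimating function is

$$
x_1+x_2+\max\{0,\ 4x_1^2+4x_2^2-16\}.
$$

Its unique minimizer is $(-1,-1)$, with value $-2$. Only the product has a positive difference, and $X=h=-1$ for both arguments, so either choice gives a cut at $-1$. One piece is the original box. The other is an edge, on which the underestimate is exact and has minimum $-5/4$.

The original box is therefore selected forever, and $y^k=(-1,-1)$ for all $k$. The objective equals $-1$ there, but equals $-5/4$ at $(-1/2,-1)$. This contradicts Theorem 2 of [5], even for nested boxes.

**Example 2.** Let $x_1\in[0,2]$, $x_2\in[-1,1]$ and $1\le X^3=x_1^2\le4$, and minimize

$$
X^4=x_1+x_2^2+(2-2x_2^2)\cdot X^3 .
$$

Suppose the first interval is $[a,2]$ with $0\le a<1$, and the others are unchanged. The lower estimate of the product is $\max\{0,2\underline V-8\}=0$, and $C^3=(a+2)x_1-2a$. The underestimating program has the unique solution $(a',0)$, where $a'=(1+2a)/(2+a)\in(a,1)$.

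There $X^3<1$, so the product is passed over, and the term of $X^3$ causes a cut at $x_1=a'$. The left piece has an infeasible underestimating program. The right piece has the form just considered. Since $1-a'\le(1-a)/2$, the iterates tend to $(1,0)$, where $X^4=3$. But $(1,1)$ is feasible and has $X^4=2$.

*The corrected rule*

Fix any $\theta>0$, however small. Let $s_p$ be the point of $[a_p,b_p]$ nearest to $X^p$. Two changes are made, both for product terms only.

**(R1)** A product term is never passed over. Its difference and proposed cut are computed with $s_q,s_p$ in place of $X^q,X^p$, its estimates being unchanged.

**(R2)** If the cut proposed for a product term has depth less than $\theta g$, the longer of its two argument intervals is bisected instead.

Keeping cuts away from the endpoints is a common precaution; see [1]. Example 1 is unaffected by (R1), and Example 2 by (R2), so neither change suffices alone. Sharing the cuts helps in neither example.

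## 5. Convergence to a global solution under the corrected rule

Let $M\ge1$ bound all $|U|$ and $|V|$ on their intervals $I_p$, and let $\nu$ be the total number of terms. By uniform continuity and boundedness, for each $\eta>0$ there is $L_\eta\ge0$ such that $|F(s)-F(t)|\le\eta+L_\eta|s-t|$ for all the functions $F=T,U,V$ on their intervals. Hence

$$
\omega(t)=\inf_{\eta>0}(\eta+L_\eta t)
$$

is a common modulus of continuity. It is concave and nondecreasing, and $\omega(t)\to0=\omega(0)$ as $t\to0$.

The proof rests on the following inequality. If $w$ is an endpoint of $[a_p,b_p]$, then either difference $\Delta$ of a simple term $T(X^p)$, with evaluation point $h$, satisfies

$$
\Delta\le\omega(|X^p-w|)+\omega(|h-w|). \tag{3}
$$

Indeed, $|z-w|$ is affine on $[a_p,b_p]$, so $T(w)-\omega(|z-w|)$ is a convex underestimate of $T$ there. Thus $e_T(h)\ge T(w)-\omega(|h-w|)$, while $T(X^p)\le T(w)+\omega(|X^p-w|)$. Subtraction gives (3) for the lower difference. For the upper difference, use $-T$.

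The two lemmas concern a single iteration, so $k$ is omitted. The first says that a shallow cut occurs only when $g$ is small.

**Lemma 1.** *If the corrected rule makes a cut of depth $d$, then*

$$
g\le\max\{d/\theta,\ 6M\omega(d)\}.
$$

*In particular, $d>0$.*

**Proof.** For a simple term, let $w$ be the endpoint nearest the cut. Both $X^p$ and $h$ lie in the interval and the cut is their midpoint, so $|X^p-w|+|h-w|=2d$. By (3) and concavity, $g\le2\omega(d)$.

For a product term whose proposed cut is kept, $g\le d/\theta$. Otherwise both argument intervals have length at most $2d$, so the ranges of $U$ and $V$ have length at most $\omega(2d)\le2\omega(d)$. The estimate is some $\ell_{\alpha,\beta}(u,v)$ with $u,\alpha$ in the first range and $v,\beta$ in the second. Hence

$$
g=\big|U(s_q)\,(V(s_p)-\beta)+\beta\,(U(s_q)-u)-\alpha\,(v-\beta)\big|\le6M\omega(d).\qquad\square
$$

Next define the residuals $r_N=\max\{0,X^N-c^N\}$ and, for $i<N$,

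$$
r_i=\begin{cases}X^i-c^i&\text{if }X^i>b_i,\\ C^i-X^i&\text{if }X^i<a_i,\\ 0&\text{otherwise.}\end{cases}
$$

Then $r_1=\dots=r_n=0$. Since $c^i\le b_i$, $C^i\ge a_i$ and $c^N\le v^*$,

$$
|X^i-s_i|\le r_i\quad(i<N),\qquad X^N\le c^N+r_N\le v^*+r_N. \tag{4}
$$

**Lemma 2.** *Under the corrected rule, for $i>n$ and $\rho=\max_{p<i}r_p$,*

$$
r_i\le\nu\,\big(g+2M\omega(\rho)\big).
$$

**Proof.** If $r_i>0$, it is the sum of the lower differences, or of the upper differences, of the terms of $X^i$ at their actual arguments. The side concerned is the one that the rule examines. It suffices to bound each difference by $g+2M\omega(\rho)$.

A simple term with its argument in range contributes at most $g$.

For a simple term with $X^p>b_p$, one has $c^p\le h\le b_p<X^p$. With $w=b_p$, both distances in (3) are at most $r_p$, so the term contributes at most $2\omega(\rho)$. If $X^p<a_p$, use $X^p<a_p\le h\le C^p$ and $w=a_p$.

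For a product term, moving the arguments to $s_q,s_p$ changes its value by at most $2M\omega(\rho)$, by (4). After this move its difference is at most $g$, by (R1). $\square$

**Theorem.** *Let (A) be feasible and satisfy the continuity assumption of Section 3, and let the corrected rule be used. If the method stops, its last point is a global minimizer and its last lower bound is $v^*$. If it does not stop, then:*

*(a) along any infinite set of iterations whose boxes $Z^k$ are nested, every accumulation point of $y^k$ is a global minimizer of (A);*

*(b) if cuts are shared, every accumulation point of the whole sequence $y^k$ is a global minimizer of (A);*

*(c) whether or not cuts are shared, $v^k\to v^*$ and at least one accumulation point is a global minimizer.*

**Proof.** If $g=0$, Lemma 2 and induction make all residuals zero, and (4) gives the first assertion.

Let $\mathcal K$ be the set of iterations in (a), or the set of all iterations in (b). In (a), each box descends from the preceding ones, since cuts of positive depth never produce nested boxes on different branches. In both cases, therefore, if iterations $j<k$ of $\mathcal K$ cut the same index $p$, then $m_j$ is not interior to the $p$-th interval of $Z^k$. This gives

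$$
d_k\le|m_k-m_j|.
$$

For any $\delta>0$, the cuts in $\mathcal K$ on a given index with depth at least $\delta$ are thus at least $\delta$ apart. They lie in a bounded interval, so there are finitely many. Hence $d_k\to0$ along $\mathcal K$.

By Lemma 1, $g_k\to0$ along $\mathcal K$. By Lemma 2 and induction on $i$, so does every residual. Let $\bar y\in D$ be an accumulation point along $\mathcal K$. Each $s_i$ lies in the original $i$-th interval, so passing to the limit in (4) shows that $\bar y$ is feasible to (A) and that

$$
v^*\le X^N(\bar y)\le\lim_k v^k\le v^*. \tag{5}
$$

The limit of $v^k$ exists by (2). This proves (a) and (b).

Without sharing, the selected boxes form an infinite tree in which each box has at most two children, so the tree has an infinite branch. A set $\mathcal K$ as above thus exists in both variants. Compactness of $D$ supplies a point $\bar y$, and (5) gives (c). $\square$

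The last example shows that, without sharing, nestedness cannot be dropped from (a), even when there are no product terms.

**Example 3.** Let $x_1$, $x_2$ and $X^3=x_1$ each be restricted to $[0,1]$, and minimize

$$
X^4=x_1^2-(X^3)^2+T(x_2),\qquad T(z)=z(1-z).
$$

Then $v^*=0$. On the box $Z[a,b]=[0,1]^2\times[a,b]$, the underestimating program minimizes $(x_1-a)(x_1-b)$ over $a\le x_1\le b$. Its value is $-(b-a)^2/4$, attained at $x_1=(a+b)/2$ with any $x_2$. The method allows any solution, so take $x_2=0$ when $a=0$ and $x_2=1/2$ when $a>0$.

In $Z[0,b]$ only the term $-(X^3)^2$ has a positive difference, and the pieces are $Z[0,b/2]$ and $Z[b/2,b]$. Some listed box therefore always has a negative value, and the method never stops. By (c), each box of negative value is eventually selected. The iterates thus include $(3\cdot2^{-j-2},1/2)$ for all $j\ge0$. These points tend to $(0,1/2)$, where $X^4=1/4>v^*$.

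## 6. Summary

Under the corrected rule, convergence follows from three facts. A shallow cut forces small examined differences. Small examined differences force near feasibility and near optimality. Nested or shared cuts must become shallow, because a bounded interval holds only finitely many points a fixed distance apart.

For programs without product terms, part (a) is McCormick's theorem for his own rule, under the nesting convention of his proof. For general factorable programs it uses (R1) and (R2). Part (b) recovers his conclusion for the entire sequence when cuts are also shared. The statement for the unmodified method is false, as each of the three examples shows.
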